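# Switching between Hidden Markov Models: A Proof with One Event

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed share predicts almost as well as a reference scheme that cuts the data into segments and follows one expert on each. Koolen and Van Erven (2010a) extended this guarantee to experts that are hidden Markov models and are restarted on every segment. Their proof first compares the algorithm with a product of Bayesian mixtures, and then compares each mixture with one of its components.

We show that the intermediate model is not needed. It suffices to consider one segment and one event: that the algorithm starts the reference expert when the segment begins, and leaves it running until the segment ends. The only inequality in the argument is that this event has posterior probability at most one. We obtain the full theorem, for freezing and sleeping at once and with the same constants. The same calculation gives the exact regret on every segment.

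## 1 Introduction

An algorithm for *prediction with expert advice* (Cesa-Bianchi and Lugosi, 2006) sees outcomes $x_1,x_2,\ldots$ one by one. Before each outcome it receives forecasts from a number of experts and merges them into a forecast of its own. Its *regret* is the amount by which its total loss exceeds that of a *reference scheme* chosen with knowledge of the data. For the fixed-share algorithm of Herbster and Warmuth (1998), the reference scheme divides time into segments and appoints an expert to each.

### 1.1 Restarted Experts

An expert that learns may be misled by the data that precede its segment. Koolen and Van Erven (2010a) therefore let the reference scheme use a fresh copy of the appointed expert. They call this *local learners* tracking of the best expert (LL-TBE), and distinguish two versions. Under *freezing* the copy begins in its initial state. Under *sleeping* its state has been evolving since time 1, without observations.

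**Example: A Counter.** Consider an expert whose state begins at 1 and goes up by one each round, and which is certain that the outcome will equal its state. On the segment consisting of rounds 4 and 5, a frozen copy predicts $1,2$ and a sleeping copy predicts $4,5$. On the data $1,2,3,1,2$ the freezing scheme thus achieves zero loss with two segments.

For experts given as *expert hidden Markov models* (EHMMs; Koolen and De Rooij, 2008), Koolen and Van Erven construct an algorithm for each version. Their main theorem (2010a, Theorem 2) says that both algorithms satisfy the usual fixed-share regret bound with respect to LL-TBE. This is the theorem we reprove.

### 1.2 Proving the Loss Bound

**The Route through Mixtures.** The simplest earlier proof that we know is the original one. It has four steps:

- (a) Bound each transition of the algorithm from below, in a way that depends on the reference segmentation.
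- (b) Factorise the resulting model into frozen or sleeping Bayesian mixtures of the experts.
- (c) Interchange freezing or sleeping with the formation of the mixture.
- (d) Bound each mixture from below by one component.

More general tools are available, but they need their own preparation. To use Lemma 2 of Koolen and De Rooij (2013), one expresses the whole reference scheme as an EHMM and compares two priors on expert sequences. To use the analysis of György, Linder and Lugosi (2012), one first identifies the algorithm with a mixture over all segmentations. Koolen and Van Erven (2010b) treat the harder problem of arbitrary partitions.

**Main Result: One Event Suffices.** We replace (a)–(d) by the computation of a single probability, equation (4) below. No intermediate model is built, so there is none to factorise or rearrange, and the two lower bounds become one. What remains of (b) is that a restart ignores the past. What remains of (c) is that a transition matrix is linear.

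The original proof is already short, so the saving lies in steps and auxiliary objects more than in lines. The new proof also yields more. It determines the regret on each segment separately, which a bound on the total regret does not do.

**Where the Ideas Come From.** Both ingredients are known. Reading fixed share as a randomly switching strategy is due to Vovk (1999). Restarts appear as hidden variables in Willems (1996), and as silent states in Koolen and De Rooij (2013). Regret on a single segment is the *adaptive regret* of Hazan and Seshadhri (2009), and its relation to tracking is discussed by Cesa-Bianchi et al. (2012) and György, Linder and Lugosi (2012).

Closest to our approach are Adamskiy et al. (2016). They determine the worst-case regret of fixed share on each segment for black-box experts, and recover the tracking bound by summation. Our contribution is to observe that, for restarted EHMMs, these two ideas together reduce the theorem to one use of Bayes' rule.

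### 1.3 Overview

Section 2 fixes notation and Section 3 defines the experts and their losses. Section 4 describes the algorithms and proves the bound. The proof relies on none of the cited results.

## 2 Preliminaries: Sequential Prediction

In round $t$ each *base expert* $e\in\mathcal E$ announces a probability mass function or density $p_t^e$ for the outcome $x_t$. We fix the data $x_1,\ldots,x_T$ and all announced predictions, so it does not matter how the base experts arrived at them. Sets of experts and states are finite or countable, and densities are taken to be finite at the observed data.

**Segments.** We write $i{:}j$ for $\{i,\ldots,j\}$, $x_{i:j}$ for the corresponding outcomes, and $x_{<i}$ for $x_{1:i-1}$. A *segmentation* $\mathbb C$ is a partition of $1{:}T$ into such segments.

**Log Loss.** A joint distribution $F$ predicts $x_t$ by $F(\cdot\mid x_{<t})$ and pays $-\log F(x_t\mid x_{<t})$. These losses add up to

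$$\ell(F,x_{1:T})=-\log F(x_{1:T}).$$

The empty sequence has probability one. We use the conventions $-\log 0=\infty$, $0\log 0=0$ and $0^0=1$.

## 3 Experts with Hidden States

An EHMM $h$ draws its first state from an initial distribution $\pi^h$ and moves from state $q$ to state $q'$ with probability $P(q'\mid q)$. In state $q$ it follows base expert $e$ with probability $g(e\mid q)$. State $q$ therefore gives the observed outcome $x_t$ the likelihood

$$f_t(q)=\sum_{e\in\mathcal E} g(e\mid q)\,p_t^e(x_t).$$

Let $\mathcal H$ be a set of EHMMs. We take their state spaces to be disjoint and work on the union, so the same symbols $P$, $g$ and $f_t$ serve for all of them. There are no transitions between states of different experts. For a distribution $\nu$ on states, $P\nu$ is the distribution after one transition.

Fix a version $\mathsf v\in\{\mathsf{fr},\mathsf{sl}\}$, for freezing or sleeping. A copy of $h$ that is started in round $i$ draws its state from

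$$
s_i^h=\begin{cases}\pi^h & \text{if } \mathsf v=\mathsf{fr},\\ P^{\,i-1}\pi^h & \text{if } \mathsf v=\mathsf{sl}.\end{cases}
$$

The likelihood that it assigns to the segment $i{:}j$ is

$$
h^{\mathsf v}_{i:j}(x_{i:j})=\sum_{q_i,\ldots,q_j}s_i^h(q_i)f_i(q_i)\prod_{t=i+1}^{j}P(q_t\mid q_{t-1})f_t(q_t). \tag{1}
$$

**Definition 1** (Koolen and Van Erven, 2010a). The loss of $h$ on a segment $\mathcal C$ is $\ell(h^{\mathsf v}_{\mathcal C},x_{\mathcal C})=-\log h^{\mathsf v}_{\mathcal C}(x_{\mathcal C})$. If each segment $\mathcal C\in\mathbb C$ is assigned an expert $h_{\mathcal C}\in\mathcal H$, then $h^{\mathsf v}_{\mathcal C}$ refers to the copy of that expert, and the *LL-TBE reference loss* is $\sum_{\mathcal C\in\mathbb C}\ell(h^{\mathsf v}_{\mathcal C},x_{\mathcal C})$.

## 4 Fixed Share, One Segment at a Time

### 4.1 Starting and Continuing

Let $w$ be a prior on $\mathcal H$, let $\alpha\in[0,1]$ be a switching rate, and put $\pi=\sum_h w(h)\pi^h$. Let $s_t=\pi$ for freezing and $s_t=P^{\,t-1}\pi$ for sleeping. Koolen and Van Erven define $\mathsf{FS}^{\mathsf v}$ as the EHMM with initial distribution $\pi$, state likelihoods $f_t$, and probability

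$$
(1-\alpha)\,P(q_t\mid q_{t-1})+\alpha\,s_t(q_t) \tag{2}
$$

of moving from $q_{t-1}$ to $q_t$. We abbreviate it to $F$.

In both versions $s_t=\sum_h w(h)s_t^h$, by linearity. Put $\alpha_1=1$ and $\alpha_t=\alpha$ for $t\ge2$. The definition then says that in round $t$, independently of everything before, $F$ makes one of the following moves:

$$
\begin{array}{lll}
\textit{start } h, & \text{with probability } \alpha_t w(h): & \text{draw } q_t \text{ from } s_t^h;\\[2pt]
\textit{continue}, & \text{with probability } 1-\alpha_t: & \text{draw } q_t \text{ from } P(\cdot\mid q_{t-1}).
\end{array} \tag{3}
$$

Indeed, summing over the moves gives $\pi$ in round 1 and (2) in later rounds. We may therefore count the moves among the hidden variables of $F$.

### 4.2 Main Result: The Loss Bound

**Theorem 1** (Koolen and Van Erven, 2010a, Theorem 2). *Let $\mathcal H$, $w$, $\alpha$ and $\mathsf v$ be as above. Whatever the data and the predictions of the base experts, every segmentation $\mathbb C$ of $1{:}T$ into $m$ segments and every choice of experts $h_{\mathcal C}\in\mathcal H$ satisfy*

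$$
\ell(\mathsf{FS}^{\mathsf v},x_{1:T})\;\le\;\sum_{\mathcal C\in\mathbb C}\ell(h^{\mathsf v}_{\mathcal C},x_{\mathcal C})\;+\;(T-1)\,\mathrm H(\alpha^*,\alpha)\;+\;\sum_{\mathcal C\in\mathbb C}-\log w(h_{\mathcal C}),
$$

*where $\alpha^*=\frac{m-1}{T-1}$ and $\mathrm H(a,b)=-a\log b-(1-a)\log(1-b)$.*

The middle term equals $-\log\big(\alpha^{m-1}(1-\alpha)^{T-m}\big)$, and is read as zero when $T=1$.

*Proof.* Fix a segment $i{:}j$ and an expert $h$. Let $G$ be the event that $F$ starts $h$ in round $i$ and continues in rounds $i+1,\ldots,j$. Then

$$
F(x_{1:j})\;\ge\;F(x_{1:j},G)\;=\;F(x_{<i})\cdot\underbrace{\alpha_i\,w(h)\,(1-\alpha)^{j-i}}_{F(G)}\cdot\,h^{\mathsf v}_{i:j}(x_{i:j}). \tag{4}
$$

The equality is read off from (3). On $G$, rounds $i$ to $j$ contribute $F(G)$ times the summand of (1) to the joint probability. This involves no earlier hidden variable, so the earlier rounds sum separately to $F(x_{<i})$.

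Apply (4) to the segments of $\mathbb C$ from last to first, each with its own expert. The factors $\alpha_i$ multiply to $\alpha^{m-1}$, and the exponents $j-i$ add up to $T-m$. Taking negative logarithms gives the theorem. ∎

Nothing was divided, so zero probabilities and the rates $\alpha\in\{0,1\}$ need no separate treatment.

The bound for ordinary fixed share, which Koolen and Van Erven prove first as a template, is included. It is the case in which each $h$ has a single state and always follows the same base expert.

### 4.3 The Exact Regret on a Segment

The inequality in (4) says that $F(G\mid x_{1:j})\le1$. If we keep this posterior probability, we get an identity.

**Corollary 2.** *Let $i{:}j$, $h$ and $G$ be as in the proof, and suppose that $F(x_{1:j},G)>0$. Then*

$$
\begin{aligned}
\sum_{t=i}^{j}-\log F(x_t\mid x_{<t})\;-\;\ell(h^{\mathsf v}_{i:j},x_{i:j})
&\;=\;\log\frac{F(G\mid x_{1:j})}{F(G)}\\
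&\;\le\;-\log\big(\alpha_i\,w(h)\,(1-\alpha)^{j-i}\big).
\end{aligned}
$$

*Proof.* Divide the equality in (4) by $F(x_{1:j})F(G)$ and take logarithms. Then use $F(G\mid x_{1:j})\le 1$. ∎

So the regret on a segment measures how much the data have raised the probability of $G$. When the bound of Theorem 1 is finite, it is attained exactly if, at the end of each segment, the algorithm is certain of that segment's event.

This happens for the frozen counter of Section 1.1 with $0<\alpha<1$, because an outcome equals 1 precisely when the counter has just been started. On the data $1,2,3,1,2$, the loss and the bound both equal $-\log\big(\alpha(1-\alpha)^3\big)$.

## 5 Conclusion

On any segment, and whatever came before, fixed share for hidden Markov models has a known probability of acting exactly like a fresh copy of a given expert. Its regret on that segment is at most the negative logarithm of this probability. Adding over segments gives the theorem of Koolen and Van Erven. Freezing and sleeping differ only in the starting distributions $s_i^h$, and equation (4) holds whatever these are.

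### 5.1 Discussion and Future Work

**Running Time.** The moves (3) are used only in the analysis. Summing them out returns the transitions (2). The algorithm is therefore the one given by Koolen and Van Erven (2010a), with the same implementation and running time.

**Varying the Switching Rate.** The rate $\alpha_t$ and a prior $w_t$ may be chosen anew in each round on the basis of $x_{<t}$, keeping $\alpha_1=1$. For fixed data they are simply numbers in the joint probability. Hence (4) still holds, with middle factor $\alpha_i w_i(h)\prod_{t=i+1}^j(1-\alpha_t)$.

**Returning to Earlier Segments.** Bousquet and Warmuth (2002) allow the reference scheme to return to an expert it has used before, and Koolen and Van Erven (2010b) extend this to EHMMs. A resumed expert remembers its earlier data, so (4) does not apply as it stands. We have not attempted to simplify that analysis.

## References

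D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *Journal of Machine Learning Research*, 17(23):1–21, 2016.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3:363–396, 2002.

N. Cesa-Bianchi, P. Gaillard, G. Lugosi and G. Stoltz. Mirror descent meets fixed share (and feels no regret). In *Advances in Neural Information Processing Systems*, 2012. arXiv:1202.3323.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. György, T. Linder and G. Lugosi. Efficient tracking of large classes of experts. *IEEE Transactions on Information Theory*, 58(11), 2012. arXiv:1110.2755.

E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *International Conference on Machine Learning*, 2009.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

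W. M. Koolen and S. de Rooij. Combining expert advice efficiently. In *Conference on Learning Theory*, 2008.

W. M. Koolen and S. de Rooij. Universal codes from switching strategies. *IEEE Transactions on Information Theory*, 59(11), 2013. arXiv:1311.6536.

W. M. Koolen and T. van Erven. Switching between hidden Markov models using fixed share. arXiv:1008.4532, 2010a.

W. M. Koolen and T. van Erven. Freezing and sleeping: Tracking experts that learn by evolving past posteriors. arXiv:1008.4654, 2010b.

V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning*, 35(3):247–282, 1999.

F. M. J. Willems. Coding for a binary independent piecewise-identically-distributed source. *IEEE Transactions on Information Theory*, 42(6), 1996.
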